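\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{On the Conflict Between the Two Hops in Hierarchical Secure Aggregation of Integer Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether both hops of resilient hierarchical secure aggregation can be optimal at once when the server needs an exact integer sum. Each of $K$ clients holds a vector over $\{0,\dots,q-1\}$ and reaches $d<K$ cyclically consecutive relays, and up to $s<d$ relay messages may be lost. Recovery and security are perfect, and rates are entropies. The least relay rate is $\lambda=\log(K(q-1)+1)/(d-s)$ bits per entry. Our main result is a converse for arbitrary, possibly nonlinear, schemes: relay rate $\lambda$ forces client rate $d\lambda$. We determine exactly which client and key rates are compatible with relay rate $\lambda$, and show that the bound is stable under a sufficiently small inverse-polynomial excess in the relay rate. A constant excess destroys it. For fixed $q,d,s$ and $\delta>0$, the least client rate at relay rate $\lambda+\delta$ is $\lambda+O(1)$ as $K\to\infty$. Hence, for $d\ge2$ and large $K$, no scheme is optimal on both hops.
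\end{abstract}

\section{Introduction}
\subsection{Hierarchical Federated Learning with Integer Models}
In hierarchical federated learning, clients reach the server through relays. Connecting each client to $d$ relays lets the server obtain the sum of all local models even if $s<d$ relays remain silent. Hierarchical secure aggregation (HSA) further requires that a relay learn nothing about the models and that the server learn only their sum.

Quantized models are vectors of bounded integers. An entry of a model takes $q$ values, while an entry of the sum takes $N=K(q-1)+1$ values. Weng et al.\ \cite{weng} formulated resilient HSA with this distinction. They embed the models in a field of prime size $p\ge N$ and give a rate region for linear schemes over that field. In their region, one scheme minimizes all communication and key rates simultaneously, and every link pays for the enlarged alphabet.

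The relay messages must together convey the sum, so some payment on the second hop is unavoidable. A client, however, has only a $q$-ary model to convey. This raises the question studied here: \emph{once linearity is dropped, can the first hop be made cheaper without making the second hop more expensive?}

\subsection{Information-Theoretic Secure Aggregation}
Zhao and Sun \cite{zs1,zs2} determined optimal rates for secure summation over a finite field. Zhang et al.\ \cite{zhang} characterized the HSA region for cyclic association with $d<K$ and $s=0$, using the gradient codes of Ye and Abbe \cite{ye}. Their converse covers nonlinear schemes, but it relies on uniform field inputs, for which one input has as much entropy as the sum. Later work on HSA treats dropouts and collusion \cite{li}, groupwise keys \cite{lu} and heterogeneous data assignment \cite{het}, again over finite fields.

For general inputs in a single-hop network, Chen et al.\ \cite{chen} showed that every message has at least the entropy of the sum. Bounds of this kind use the fact that the server sees the message, and so they bear on the second hop of HSA. On the first hop, they bound only the total that a relay receives. Indeed, Prio+ \cite{prio} shortens client uploads by converting Boolean shares into arithmetic shares, although its servers interact, which our relays cannot do. We know of no earlier converse showing that optimality on one hop of HSA forces a higher rate on the other.

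\subsection{Our Contributions}
We keep the network and the requirements of \cite{weng}, with $d<K$, and allow arbitrary encoders and decoders.
\begin{itemize}
\item We prove that a minimal relay rate forces every incoming link of a relay to be as expensive as its outgoing link.
\begin{itemize}
\item This determines the face of the rate region on which the relay rate is minimal. It is the region stated in \cite{weng} with $N$ in place of $p$, now for all schemes and for limits of schemes.
\item The converse is a linear inequality between the rates, with slope at most polynomial in $N$.
\end{itemize}
\item For fixed $q,d,s$, we show that any constant excess in the relay rate lowers the client rate by a factor tending to $d$ as $K\to\infty$. The resulting client rate is optimal within an additive constant.
\end{itemize}
The converse uses a common-information inequality \cite{gk,mm} and the copy technique of Zhang and Yeung \cite{zy}. The nonlinear scheme adapts a heavy-tailed coupling of Puccetti et al.\ \cite{prww}.

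\section{Problem Formulation}
There are $K$ clients, $K$ relays and a server. Fix $q\ge2$ and $0\le s<d<K$, and put
\[
n=d-s,\qquad N=K(q-1)+1,\qquad \lambda=\frac{\log N}{n}.
\]
Logarithms are to base $2$, and indices are taken modulo $K$. Client $k$ is connected to the relays in $\cR_k=\{k,\dots,k+d-1\}$, so relay $m$ hears the clients in $\cU_m=\{m-d+1,\dots,m\}$.

Client $k$ holds a model $\Theta_k\in\{0,\dots,q-1\}^L$ and a key $S_k$. The keys are functions of a discrete source key $S_\Sigma$ of finite entropy, which is independent of the models and includes any local randomness of the clients. The message $X_{m,k}$ to relay $m\in\cR_k$ is an arbitrary function of $(\Theta_k,S_k)$. The message $Y_m$ of relay $m$ is an arbitrary function of its view $V_m=(X_{m,k})_{k\in\cU_m}$. As in \cite{weng}, a relay that misses a message stays silent. We write $Y=(Y_m)_{m\in[K]}$, $Y_\cA=(Y_m)_{m\in\cA}$, and $W=\sum_k\Theta_k$ for the integer sum.

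\noindent\textbf{Correctness.} For every set $\mathcal V$ of at least $K-s$ relays, some decoder recovers $W$ from $Y_{\mathcal V}$ with probability one, for all models.

\noindent\textbf{Security.} The law of each $V_m$ does not depend on the models. The law of $Y$ depends on them only through their sum $w$, and we denote it by $\mu_w$. Equivalently,
\[
I(\Theta;V_m)=0,\qquad I(\Theta;Y\mid W)=0
\]
for one, and hence every, full-support distribution of $\Theta=(\Theta_k)_k$. These conditions also cover the partial views caused by link failures.

\noindent\textbf{Performance metrics.} We measure all rates in bits per model entry:
\begin{align*}
R_1&=\frac{\sum_k\sum_{m\in\cR_k}H(X_{m,k})}{KL}, &
R_2&=\frac{\sum_m H(Y_m)}{KL},\\
R_S&=\frac{\sum_k H(S_k)}{KL}, &
R_{S_\Sigma}&=\frac{H(S_\Sigma)}{L}.
\end{align*}
By relay security, none of them depends on the distribution of the models. A tuple is achievable if some scheme, with some $L$, has rates no larger than it. Let $\mathcal C^*$ be the closure of the set of achievable tuples.

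\section{Main Results}
\begin{theorem}\label{th:rigid}
Let $q\ge2$ and $0\le s<d<K$. Every tuple in $\mathcal C^*$ satisfies
\begin{equation}\label{eq:basic}
R_1,R_2\ge\lambda,\quad R_S\ge\tfrac{K-d}{K-1}\lambda,\quad R_{S_\Sigma}\ge(K-d)\lambda .
\end{equation}
Moreover, there is an absolute constant $c$ such that
\begin{equation}\label{eq:rigid}
\begin{aligned}
R_1&\ge d\lambda-N^c(R_2-\lambda),\\
R_S&\ge \lambda-N^c(R_2-\lambda),\\
R_{S_\Sigma}&\ge d\lambda-N^c(R_2-\lambda).
\end{aligned}
\end{equation}
A tuple with $R_2=\lambda$ belongs to $\mathcal C^*$ if and only if
\begin{equation}\label{eq:face}
R_1\ge d\lambda,\quad R_S\ge\lambda,\quad R_{S_\Sigma}\ge\max\{d,K-d\}\lambda .
\end{equation}
\end{theorem}

For the second result, let $H_{\rm b}$ be the binary entropy function, and put $\Gamma=\sum_{i=s}^{d-1}\binom{d-1}{i}$ and
\[
\eta(t)=H_{\rm b}(2/t)+H_{\rm b}(3/t)+\frac{6+5\log3}{t}=O\Big(\frac{\log t}{t}\Big).
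\]

\begin{theorem}\label{th:collapse}
If in addition $K\ge2d$, then for every integer $t\ge3$ the region $\mathcal C^*$ contains the tuple
\begin{align*}
R_1&=\lambda+\tfrac{d-1}{n}\log(\Gamma tq)+d\,\eta(t),\\
R_2&=\lambda+d\,\eta(t),\\
R_S&=\lambda+\log(tq)+9,\\
R_{S_\Sigma}&=(K-d)\lambda+K(\log(tq)+7).
\end{align*}
\end{theorem}

Let $R_1^*(\delta)$ be the least $R_1$ over the tuples in $\mathcal C^*$ with $R_2\le\lambda+\delta$.

\begin{corollary}\label{cor}
Fix $q,d,s$, let $K\to\infty$, and let $\delta=\delta(K)\ge0$. Then
\[
R_1^*(\delta)=
\begin{cases}
d\lambda-o(1), & \delta=o(N^{-c}),\\
(1+o(1))\lambda, & \delta\ge K^{-o(1)},\\
\lambda+O(1), & \delta>0\text{ fixed}.
\end{cases}
\]
In the last case, $R_1$, $R_S$ and $R_{S_\Sigma}/K$ can simultaneously be brought within $O(1)$ of their separate minima over $\mathcal C^*$.
\end{corollary}

The first case follows from Theorem~\ref{th:rigid}. For the others, we may assume $\delta\le1$, apply Theorem~\ref{th:collapse} with $t=O(\delta^{-2})$, and compare with \eqref{eq:basic}.

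\begin{remark}
For $d\ge2$ and large $K$, the region $\mathcal C^*$ therefore has no tuple that minimizes both $R_1$ and $R_2$, unlike the regions in \cite{weng,zhang}. As an illustration, take $q=2$, $d=4$, $s=3$ and $K=2^{20}-1$. Every scheme with $R_2=20$ has $R_1\ge80$, while $t=32$ gives $R_2<25$ and $R_1<43$.
\end{remark}

\begin{remark}
For fixed $q,s$ and $d\ge2$, the slope $N^c$ cannot be replaced by $o(K/\log K)$. The choice $t=\lfloor N/(4\Gamma q)\rfloor$ lowers $R_1$ below $d\lambda$ by a positive constant, at an excess of only $O(\log K/K)$ in $R_2$.
\end{remark}

\section{Achievability}
\subsection{Example}
We first show how to split one bit $\chi$ into two integer shares that both have small entropy. Call $J$ \emph{geometric} if $\Pr(J=j)=2^{-j}$ for $j\ge1$; then $H(J)=2$. Let $J,J'$ be geometric and $B$ a fair bit, all independent, and set
\begin{equation}\label{eq:bit}
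(\Lambda,u,v)=
\begin{cases}
(J,\,B,\,1-B), & \chi=1,\\
(J-1,\,1,\,1), & \chi=0,\ J\ge2,\\
(J',\,0,\,0), & \chi=0,\ J=1 .
\end{cases}
\end{equation}
In all three cases,
\begin{equation}\label{eq:id}
u(2^\Lambda-1)+v(2^\Lambda-1)=\chi+(2^J-2).
\end{equation}
For either value of $\chi$, each of the pairs $(\Lambda,u)$ and $(\Lambda,v)$ takes every value $(j,0)$ and $(j,1)$ with probability $2^{-j-1}$. Thus each share on the left of \eqref{eq:id} is described by three bits of entropy and reveals nothing about $\chi$. The offset $2^J-2$ is determined by the key, so it can be cancelled in advance.

Taking expectations shows that \eqref{eq:id} would be impossible with shares and offset of finite mean. The coupling is that of \cite[Example~2.6]{prww}. We have added the level $\Lambda$, which can be shown to both share holders.

\subsection{General Scheme}
\subsubsection{Rationale}
The linear scheme sends a symbol modulo $N$ over each client link. In the nonlinear scheme, the relays aggregate one short share of each model, and the server receives the other share in encrypted form. A relay then needs only one mask modulo $N$, which a single client supplies. We apply \eqref{eq:bit} only to a rare carry, so that the server's share is almost always empty.

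\subsubsection{The aggregation code}
Both schemes use a polynomial gradient code, as in \cite{ye,zhang,weng}. Following the use of cyclotomic rings in \cite{df}, we avoid any primality assumption on $N$. Fix a prime $P>N^2$, and let
\[
\bA=\mathbb Z_N[x]/(1+x+\dots+x^{P-1}),\qquad L=n(P-1).
\]
Then $\log|\bA|=L\lambda$. In $\bA$ we have $x^P=1$, and $\prod_{i=1}^{P-1}(1-x^i)=P$ is a unit. Hence the differences of distinct powers of $x$ are units. We read an integer vector of length $L$ as an element of $\bA^n$. This map is additive, and it is injective on the possible values of $W$.

Let $\mathbf H=(x^{im})_{0\le i<d,\;m\in[K]}$. For $a=(a_s,\dots,a_{d-1})\in\bA^n$, define
\[
\cM(a)=\{y\in\bA^K:\mathbf Hy=(0,\dots,0,a)\}.
\]
Invertibility of Vandermonde matrices gives two facts.
\begin{itemize}
\item[(a)] Any $K-d$ coordinates of an element of $\cM(a)$ can be prescribed freely, and they determine it.
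\item[(b)] Any $K-s$ coordinates of $y\in\cM(a)$ determine $y$, and hence $a$, through the first $s$ rows of $\mathbf H$.
\end{itemize}
Let $\xi_k(a)$ be the element of $\cM(a)$ that vanishes outside $\cR_k$. For $m\in\cR_k$, write $\ell(y)=\prod_{j\in\cR_k\setminus\{m\}}(y-x^j)=\sum_i\ell_iy^i$, with the indices $j$ taken in $[K]$. Combining the rows of $\mathbf H$ with the coefficients $\ell_i$ shows that coordinate $m$ of $\xi_k(a)$ is
\begin{equation}\label{eq:xi}
\xi_{m,k}(a)=\ell(x^m)^{-1}\sum_{i=s}^{d-1}\ell_ia_i .
\end{equation}

\subsubsection{A linear scheme attaining \eqref{eq:face}}
This is the design of \cite{weng,zhang}, carried out over $\bA$. Let $g_k=\xi_k(0,\dots,0,1)$. By \eqref{eq:xi}, its coordinates $g_{m,k}$ for $m\in\cR_k$ are units. With keys $S_k\in\bA$ that sum to zero, send
\[
X_{m,k}=\xi_{m,k}(\Theta_k)+g_{m,k}S_k,\qquad Y_m=\sum_{k\in\cU_m}X_{m,k}.
\]
Then $Y\in\cM(W)$, so (b) gives correctness. Relay $m$ learns nothing if $(S_k)_{k\in\cU_m}$ is uniform. By (a), $Y$ is uniform on $\cM(W)$ if the first $K-d$ coordinates of $\sum_kS_kg_k$ are uniform.

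These conditions concern $K+1$ linear maps $\Phi$ on the module of zero-sum keys, which we identify with $\bA^{K-1}$. The $K$ maps for the relays are onto because $d<K$. The map for the server is onto because, for $k\le K-d$, the first nonzero coordinate of $g_k-g_{k+1}$ is a unit in position $k$.

Generate the keys by applying a matrix $\mathbf G$ to $\max\{d,K-d\}$ independent uniform elements of $\bA$. Over each residue field of $\bA$, the first maximal minor of $\Phi\mathbf G$ is a nonzero polynomial of degree less than $K$ in the entries of $\mathbf G$. The product of these $K+1$ minors has degree less than $P$. The field has at least $P$ elements, since the powers of $x$ remain distinct in it. So some $\mathbf G$ makes the product nonzero. By the Chinese remainder theorem, one $\mathbf G$ over $\bA$ does so in all residue fields. Every $\Phi\mathbf G$ is then onto, and the scheme is secure. Its rates are $(d\lambda,\lambda,\lambda,\max\{d,K-d\}\lambda)$.

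\subsubsection{Splitting one entry}
Let $Q=tq$. The \emph{splitting key} of an entry contains $r$, uniform on $\{0,\dots,Q-1\}$. Put $\rho=\lfloor r/q\rfloor$. If $\rho\in\{t-2,t-1,0\}$, the key also contains independent $J,J',B$ as above and an independent uniform pad $\pi\in\mathbb Z_3$. Otherwise $\pi=\bot$.

For an entry $\theta\in\{0,\dots,q-1\}$, write $\theta+r=\bar\theta+Q\chi$ with $0\le\bar\theta<Q$ and $\chi\in\{0,1\}$. Call the entry \emph{flagged} if $\lfloor\bar\theta/q\rfloor\in\{t-1,0\}$. Since $\lfloor\bar\theta/q\rfloor$ is $\rho$ or $\rho+1$ modulo $t$,
\begin{equation}\label{eq:chain}
\chi=1\ \Rightarrow\ \rho=t-1\ \Rightarrow\ \text{flagged}\ \Rightarrow\ \pi\ne\bot .
\end{equation}
If $\rho=t-1$, define $(\Lambda,u,v)$ by \eqref{eq:bit}. If the entry is flagged and $\rho\ne t-1$, put $(\Lambda,u,v)=(J',B,-B)$. A flagged entry has the tag $T=(\Lambda,\,v+\pi\bmod 3)$. For an unflagged entry, put $\Lambda=u=v=0$ and $T=\bot$. Finally, let
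\begin{gather*}
a=\bar\theta+Qu(2^\Lambda-1),\qquad b=Qv(2^\Lambda-1),\\
z=\begin{cases}r+Q(2^J-2),&\rho=t-1,\\ r,&\text{otherwise}.\end{cases}
\end{gather*}
Note that $z$ depends only on the key, $a-\bar\theta$ is a function of $(u,T)$, and $b$ is a function of $(T,\pi)$.

\begin{lemma}\label{lem:split}
We have $a+b=\theta+z$. Neither the law of $(\bar\theta,u,T)$ nor the law of $(T,\pi)$ depends on $\theta$. Moreover, $H(u,T)+H(\pi)=\eta(t)$, and the splitting key has entropy at most $\log Q+7$.
\end{lemma}
\begin{IEEEproof}
The identity is \eqref{eq:id} when $\rho=t-1$. Otherwise $\chi=0$ and $u+v=0$, and it holds again.

The value $\bar\theta$ is uniform and determines whether the entry is flagged. Given any $r$ that makes it flagged, $\Lambda$ is geometric, $u$ is fair, $v+\pi$ is uniform, and the three are independent. So the law of $(\bar\theta,u,T)$ does not depend on $\theta$.

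By \eqref{eq:chain}, the following cases partition the sample space: $\pi=\bot$; unflagged with $\pi\ne\bot$; flagged with $\rho\ne t-1$; and $\rho=t-1$. For every $\theta$, their probabilities are $1-3/t$, $1/t$, $1/t$ and $1/t$. In the last three, $\pi$ is uniform and independent of $(\Lambda,v)$. In the last two, $\Lambda$ is geometric and independent of $v$, which is uniform on $\{0,-1\}$ and on $\{0,1\}$, respectively. So the law of $(T,\pi)$ does not depend on $\theta$.

Finally, $H(u,T)=H_{\rm b}(2/t)+\frac2t(3+\log3)$ and $H(\pi)=H_{\rm b}(3/t)+\frac3t\log3$. The key has entropy $\log Q+\frac3t(5+\log3)$.
\end{IEEEproof}

\subsubsection{The nonlinear scheme}
Draw independent splitting keys for all $KL$ entries. A subscript $k$ now denotes the vector of the $L$ values belonging to client $k$. Given these keys, draw $M$ uniformly from $\cM(-\sum_kz_k)$. Client $k$ receives its own splitting keys, the pads $\pi_{k+d}$, and the coordinate $M_k$. To each relay $m\in\cR_k$ it sends
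\[
X_{m,k}=\big(\xi_{m,k}(\bar\theta_k)+\mathbf 1\{m=k\}M_k,\ u_k,\ T_k,\ \pi_{k+d}\big).
\]
Relay $m$ obtains each $a_k-\bar\theta_k$ from $(u_k,T_k)$, and computes
\[
\bar Y_m=M_m+\sum_{k\in\cU_m}\xi_{m,k}(a_k).
\]
It sends $Y_m=(\bar Y_m,(T_k,\pi_{k+d})_{k\in\cU_m})$. It does not forward the vectors $u_k$.

\subsubsection{Proof of Theorem~\ref{th:collapse}}
By Lemma~\ref{lem:split}, given the models and all splitting keys,
\begin{equation}\label{eq:coset}
\bar Y\text{ is uniform on }\cM\Big(W-\sum_kb_k\Big).
\end{equation}

\textit{Correctness:} Any $K-s$ relays meet every $\cR_k$. The server therefore receives all tags and pads, and computes every $b_k$. By (b) and \eqref{eq:coset}, it recovers $W$.

\textit{Relay Security:} The view $V_m$ is a function of $(\bar\theta_k,u_k,T_k)_{k\in\cU_m}$, $(\pi_{k+d})_{k\in\cU_m}$ and $M_m$. Since $K\ge2d$, these pads belong to clients outside $\cU_m$. By (a), $M_m$ is uniform given all splitting keys. So for fixed models the three parts are independent, and by Lemma~\ref{lem:split} their laws do not depend on the models.

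\textit{Server Security:} The vector $Y$ is a function of $(T_k,\pi_k)_k$ and $\bar Y$. The law of $(T_k,\pi_k)_k$ does not depend on the models. By \eqref{eq:coset}, the conditional law of $\bar Y$ given $(T_k,\pi_k)_k$ depends on them only through $W$.

\textit{Metrics:} The first component of $X_{k,k}$ and the symbol $\bar Y_m$ each have entropy $L\lambda$. For $m\ne k$, compute the sum in \eqref{eq:xi} for $\bar\theta_k$ in $\mathbb Z[x]/(x^P-1)$. Each $\ell_i$ is a signed sum of $\binom{d-1}{i}$ powers of $x$. Hence each of the $P$ coefficients of the result is a fixed signed sum of at most $\Gamma$ entries of $\bar\theta_k$, and takes at most $\Gamma Q$ values. Thus $H(\xi_{m,k}(\bar\theta_k))\le P\log(\Gamma Q)$.

The remaining components add at most $dL\eta(t)$ bits for each client and for each relay. The key rates follow from Lemma~\ref{lem:split}, $H(\pi)\le2$ and $|\cM(\cdot)|=|\bA|^{K-d}$. Letting $P\to\infty$ proves the theorem. \hfill$\blacksquare$

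\begin{remark}
The level $\Lambda$ is unbounded, but the factor $d$ is also saved with messages of fixed length. Take $t=3$, and replace the modulus $N$ by the least number $Q2^{i}\ge N$. The shares then depend only on $\min\{\Lambda,i\}$, which can be sent in place of $\Lambda$. For fixed $q,d,s$, both hops cost $\lambda+O(\log\log K)$ bits per entry in the worst case.
\end{remark}

\section{Converse}
Fix any scheme. All the bounds to be proved are linear, so they pass to $\mathcal C^*$. Let
\[
F_j=Y_{[K]\setminus\cR_j},\qquad \epsilon=KL(R_2-\lambda).
\]
Thus $F_j$ collects the messages that client $j$ cannot affect, and $\epsilon$ is the total excess on the second hop.

The idea behind \eqref{eq:rigid} is as follows. When $\epsilon$ is small, the effect of a client's increment on $Y_m$ is nearly determined by $Y_m$ and the increment. Relay security says that such increments preserve the law of $Y_m$ given the other clients' messages. Since repeated increments can move the sum through its whole range, those messages can reveal almost nothing about $Y_m$.

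\subsubsection{Proof of \eqref{eq:basic}}
We claim that the law of $F_j$ is the same for all models. By server security, it depends only on the sum $w$. If $w(l)<N-1$, some models with sum $w$ have $\Theta_j(l)<q-1$. Increasing this entry increases $w(l)$ by one and leaves $F_j$ unchanged. Such steps connect all sums, which proves the claim.

Let $W$ be uniform on $\{0,\dots,N-1\}^L$, and let $Y\sim\mu_W$. If $\cA\subseteq\cR_j$ and $|\cA|=n$, then $(Y_\cA,F_j)$ consists of $K-s$ messages and determines $W$. Therefore
\begin{align}
nL\lambda&=I(W;Y_\cA\mid F_j)\label{eq:cut}\\
&\le\sum_{m\in\cA}\big[H(Y_m)-I(Y_m;F_j)\big]-H(Y_\cA\mid F_j,W).\notag
\end{align}
Sum this over all $j$ and over the $d$ rotations of $\{j,\dots,j+n-1\}$ within $\cR_j$. Each relay is counted $dn$ times, so all the subtracted terms together are at most $dn\epsilon$. In particular, $\epsilon\ge0$, and
\begin{equation}\label{eq:slack}
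\begin{aligned}
H(Y\mid F_j,W)&\le dn\epsilon,\\
I(Y_m;F_j)&\le dn\epsilon\qquad(m\in\cR_j).
\end{aligned}
\end{equation}
Hence $R_2\ge\lambda$. Also $R_1\ge R_2$, because $H(Y_m)\le\sum_kH(X_{m,k})$.

For the keys, let $h_i=\frac1K\sum_mH(Y_{m+i}\mid Y_{m+1},\dots,Y_{m+i-1})$. This sequence is nonincreasing. Averaging the first line of \eqref{eq:cut} over $j$, with $\cA=\{j,\dots,j+n-1\}$, gives $h_{K-d+1}+\dots+h_{K-s}\ge nL\lambda$. So $h_i\ge L\lambda$ for $i\le K-d$, and
\[
\frac1K\sum_jH(F_j)=\sum_{i=1}^{K-d}h_i\ge(K-d)L\lambda .
\]
For fixed models, $F_j$ has the same law and is a function of $(S_k)_{k\ne j}$. Both key bounds in \eqref{eq:basic} follow.

\subsubsection{A common-information inequality}
The next inequality is a case of \cite[Theorems~2 and~3]{mm}, apart from the constant. We give a proof because we need the constant to be polynomial.

\begin{lemma}\label{lem:gk}
Let $(A_l,A'_l)$, $l\in[L]$, be independent pairs. Suppose that the $l$th pair has support $\{(x,x')\in I_l^2:|x-x'|\le1\}$ for an integer interval $I_l$, and that each support point has probability at least $p_0$. Then every discrete $Z$ satisfies
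\[
I(Z;A,A')\le2p_0^{-4}\big[I(Z;A\mid A')+I(Z;A'\mid A)\big].
\]
\end{lemma}
\begin{IEEEproof}
First let $L=1$. Let $f\le1/p_0$ be the density of the law of $(A,A')$ given $Z=z$, relative to its unconditional law. Expectations below refer to the unconditional law. Put
\[
\mathcal E=\Ex\Var(\sqrt f\mid A)+\Ex\Var(\sqrt f\mid A').
\]
At two support points that share a coordinate, the values of $\sqrt f$ differ by at most $\sqrt{2\mathcal E/p_0}$. Any two support points are joined by at most $1/p_0$ such steps. Hence $\max f-\min f\le2p_0^{-2}\sqrt{2\mathcal E}$, and
\[
\Ex[f\ln f]\le\Var(f)\le2p_0^{-4}\mathcal E .
\]
Every $g\ge0$ satisfies $\Var(\sqrt g)\le\Ex[g\ln(g/\Ex g)]$. Indeed, when $\Ex g=1$, the right side is at least $2(1-\Ex\sqrt g)\ge1-(\Ex\sqrt g)^2$. Applying this conditionally gives
\[
\mathcal E\le\Ex\Big[f\ln\frac{f}{\Ex[f\mid A']}\Big]+\Ex\Big[f\ln\frac{f}{\Ex[f\mid A]}\Big].
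\]
Averaging over $z$ proves the case $L=1$.

In general, let $Z_l=(Z,(A_i,A'_i)_{i<l})$. By independence, $I(Z;A,A')=\sum_lI(Z_l;A_l,A_l')$, and
\begin{align*}
I(Z;A\mid A')&=\sum_lI\big(Z,(A_i)_{i<l},(A'_i)_{i\ne l};A_l\mid A'_l\big)\\
&\ge\sum_lI(Z_l;A_l\mid A'_l).
\end{align*}
The same holds with $A$ and $A'$ exchanged. Now apply the first case to each $l$.
\end{IEEEproof}

\subsubsection{Random models with reversible increments}
Security holds for all models, so we may evaluate it under any distribution, including a correlated one. We construct one under which the sum is uniform both before and after an increment.

Consider one entry. Let $\alpha_1,\dots,\alpha_K$ be independent bits, each equal to $1$ with probability $\gamma=1/(2KN)$. Given $\alpha$, draw integers $\beta_k\in\{0,\dots,q-1-\alpha_k\}$ as specified below. Let $\omega_1,\dots,\omega_K$ be independent fair bits, independent of $(\alpha,\beta)$, and set
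\[
\theta_k=\beta_k+\alpha_k\omega_k,\quad e_k=\alpha_k(1-2\omega_k),\quad w=\sum_k\theta_k .
\]
The increments $e_k$ are independent, and both $\theta_k$ and $\theta_k+e_k$ are valid entries. Complementing $\omega_k$ exchanges these two entries.

If $\alpha\ne0$, draw $\beta$ so that $\sum_k\beta_k$ is uniform on $\{0,\dots,N-1-\sum_k\alpha_k\}$. Since $\Pr(\alpha\ne0)\le1/(2N)$, we can choose the law of $\beta$ given $\alpha=0$ to make $w$ uniform on $\{0,\dots,N-1\}$. Then $\Pr(\alpha=0,w=x)\ge1/(2N)$ for every such $x$.

Let $j\ne k$. Given any value of $e_k$, the pair $(w,w+e_j)$ satisfies the hypothesis of Lemma~\ref{lem:gk}, with
\[
I=\{x:\ x,\,x+e_k\in\{0,\dots,N-1\}\},\qquad p_0=\frac1{32N^5}.
\]
Its support lies in $I^2$ because $w$, $w+e_j$, $w+e_k$ and $w+e_j+e_k$ are all sums of valid entries. Conversely, take $x,x'\in I$ with $|x-x'|\le1$. Consider the event that $e_k$ has the given value, $e_j=x'-x$, and all other increments vanish. If $e_j=e_k=0$, this event occurs together with $w=x$ with probability at least $1/(2N)$. Otherwise it has probability at least $\gamma^2/8$, and on it $w$ is uniform on an interval containing $x$. As $K<N$, the joint probability is at least $p_0$ in both cases, and so is the conditional one. Taking $e_k=0$ shows that the hypothesis also holds without conditioning, with $I=\{0,\dots,N-1\}$.

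Take $L$ independent copies of this construction, independent of the keys. This gives models $\Theta_k$, increments $E_k$ and a uniform sum $W$. Given the models and increments, $Y$ has law $\mu_W$. Each $F_j$ and each $V_m$ is independent of the models and increments.

Let $Y^k$ denote the relay messages produced with the \emph{same keys} when $\Theta_k$ is replaced by $\Theta_k+E_k$. Let $\tau_j$ be the map of the sample space that complements $\omega_j$ in all $L$ entries. It preserves probability, negates $E_j$, exchanges $W$ with $W+E_j$, and exchanges $Y$ with $Y^j$. It fixes $F_j$, the keys, and the models and increments of the other clients.

We write $x\lesssim y$ if $x\le N^{c'}y$ for an absolute constant $c'$. Since $N\ge3$ and $N>K$, this absorbs constants and sums of at most $K$ terms. By \eqref{eq:slack} and the symmetry $\tau_j$,
\begin{equation}\label{eq:det}
H(Y\mid F_j,W)=H(Y^j\mid F_j,W+E_j)\lesssim\epsilon .
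\end{equation}

\subsubsection{The effect of an increment is local}
For a set $\cB$ of relays, define
\[
\Delta_k(\cB)=H(Y^k_\cB\mid Y_\cB,E_k).
\]
We bound this first for the complement of a set $\cR_j$, and then for a single relay.

\begin{lemma}\label{lem:far}
If $\cB=[K]\setminus\cR_j$, then $\Delta_k(\cB)\lesssim\epsilon$ for all $k$.
\end{lemma}
\begin{IEEEproof}
For $k=j$, the quantity is zero. Let $k\ne j$. Since $F_k$ is part of $Y$, \eqref{eq:det} gives
\begin{equation}\label{eq:step}
H(Y^k\mid Y,W,E_k)\lesssim\epsilon .
\end{equation}
Let $Z=(Y_\cB,Y_\cB^k)$. Server security gives $I(Y;E_j\mid W,E_k)=0$, so \eqref{eq:step} implies $I(Z;E_j\mid W,E_k)\lesssim\epsilon$. Client $j$ does not reach $\cB$, so $\tau_j$ fixes $Z$. Hence also $I(Z;E_j\mid W+E_j,E_k)\lesssim\epsilon$.

Apply Lemma~\ref{lem:gk} to $(W,W+E_j)$, conditionally on each value of $E_k$. This gives $I(Z;W\mid E_k)\lesssim\epsilon$. Since $Y_\cB=F_j$,
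\begin{align*}
\Delta_k(\cB)&=I(Y^k_\cB;W\mid F_j,E_k)+H(Y^k_\cB\mid F_j,W,E_k)\\
&\le I(Z;W\mid E_k)+H(Y\mid F_j,W)\\
&\qquad+H(Y^k\mid Y,W,E_k)\lesssim\epsilon .
\end{align*}
\end{IEEEproof}

The next lemma says that a variable left unchanged by client $j$, and carrying no information on its increment, is nearly independent of each message that client $j$ can affect.

\begin{lemma}\label{lem:copy}
Let $m\in\cB\cap\cR_j$, and let $Z$ be a random variable fixed by $\tau_j$. Put
$\zeta=\epsilon+\Delta_j(\cB)+I(Z;E_j\mid Y_\cB)$. Then
\[
I(Z,Y_{\cB\setminus\cR_j};Y_m)\lesssim\zeta .
\]
\end{lemma}
\begin{IEEEproof}
Let $D=(Y_\cB,Y^j_\cB,E_j)$. By the chain rule, $I(Z;D\mid Y_\cB)\le\zeta$. The map $\tau_j$ fixes $Z$ and replaces $D$ by a one-to-one function of $D$. Hence also $I(Z;D\mid Y^j_\cB)\le\zeta$.

Adjoin a variable $\tilde Z$ such that $(\tilde Z,D)$ has the law of $(Z,D)$, and $\tilde Z$ is conditionally independent of all the original variables given $D$. Write $W'=W+E_j$. Then
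\begin{align*}
I(\tilde Z;W'\mid W,F_j)
&\le H(Y_\cB\mid W,F_j)+I(\tilde Z;W',W,F_j\mid Y_\cB)\\
&\le H(Y\mid W,F_j)+I(\tilde Z;D\mid Y_\cB)\lesssim\zeta .
\end{align*}
The same computation with $Y^j_\cB$ in place of $Y_\cB$, using the second entropy in \eqref{eq:det}, gives $I(\tilde Z;W\mid W',F_j)\lesssim\zeta$.

Since $F_j$ is independent of $(W,W')$, these two quantities equal $I(\tilde Z,F_j;W'\mid W)$ and $I(\tilde Z,F_j;W\mid W')$. Lemma~\ref{lem:gk} therefore yields $I(\tilde Z,F_j;W)\lesssim\zeta$. By \eqref{eq:slack},
\begin{align*}
I(\tilde Z,F_j;Y_m)&\le I(F_j;Y_m)+I(\tilde Z;W\mid F_j)\\
&\qquad+H(Y_m\mid W,F_j)\lesssim\zeta .
\end{align*}
Finally, $Y_{\cB\setminus\cR_j}$ is part of $F_j$, and $(\tilde Z,Y_\cB)$ has the law of $(Z,Y_\cB)$.
\end{IEEEproof}

\begin{lemma}\label{lem:local}
If $m\in\cR_k$, then $\Delta_k(\{m\})\lesssim\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $\cB=\{m,\dots,m+K-d-1\}=[K]\setminus\cR_{m-d}$ and $Z=(Y^k_m,E_k)$. Take $j\in\cB\setminus\{m\}$. The set $\cR_j$ contains $j$ and none of $m,\dots,j-1$. In particular, $j\ne k$ and $\tau_j$ fixes $Z$.

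The variables $Y_\cB=F_{m-d}$, $E_k$ and $E_j$ are mutually independent, so
\[
I(Z;E_j\mid Y_\cB)=I(Y^k_m;E_j\mid Y_\cB,E_k)\le\Delta_k(\cB).
\]
By Lemma~\ref{lem:far}, both $\Delta_k(\cB)$ and $\Delta_j(\cB)$ are $\lesssim\epsilon$. Lemma~\ref{lem:copy}, applied to client $j$ and relay $j$, now gives
\[
I(Z;Y_j\mid Y_m,\dots,Y_{j-1})\lesssim\epsilon .
\]
Summing over $j$ yields $I(Z;Y_\cB\mid Y_m)\lesssim\epsilon$. Hence
\begin{align*}
\Delta_k(\{m\})&=I(Y^k_m;Y_\cB\mid Y_m,E_k)+H(Y^k_m\mid Y_\cB,E_k)\\
&\le I(Z;Y_\cB\mid Y_m)+\Delta_k(\cB)\lesssim\epsilon .
\end{align*}
\end{IEEEproof}

\subsubsection{Proof of \eqref{eq:rigid} and \eqref{eq:face}}
Fix $m\in\cR_k$, and let $Z=(X_{m,i})_{i\in\cU_m\setminus\{k\}}$ be the messages that relay $m$ receives from its other clients. The map $\tau_k$ fixes $Z$. The pair $(Z,Y_m)$ is a function of $V_m$, so relay security gives $I(Z;E_k\mid Y_m)=0$. Lemma~\ref{lem:copy} with $\cB=\{m\}$ and $j=k$, together with Lemma~\ref{lem:local}, shows that $I(Z;Y_m)\lesssim\epsilon$. Since $Y_m$ is a function of $(Z,X_{m,k})$,
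\begin{equation}\label{eq:link}
H(X_{m,k}\mid Z)\ge H(Y_m\mid Z)\ge H(Y_m)-N^{c'}\epsilon
\end{equation}
for an absolute constant $c'$. Summing over the $Kd$ links gives
\[
R_1\ge dR_2-dKN^{c'}(R_2-\lambda).
\]
For fixed models, $V_m$ has the same law as here, and each message is a function of its sender's key. So \eqref{eq:link} and the chain rule also give
\begin{align*}
H(S_k)&\ge H(X_{k,k})\ge H(Y_k)-N^{c'}\epsilon,\\
H(S_\Sigma)&\ge H(V_m)\ge d\big(H(Y_m)-N^{c'}\epsilon\big).
\end{align*}
Averaging over $k$ and $m$, and using $R_2\ge\lambda$, proves \eqref{eq:rigid} with $c=c'+2$.

For $R_2=\lambda$, the bounds \eqref{eq:basic} and \eqref{eq:rigid} imply \eqref{eq:face}, and the linear scheme attains it. This completes the proof of Theorem~\ref{th:rigid}. \hfill$\blacksquare$

\section{Conclusion}
For exact integer sums with $d<K$, the client and key rates of linear HSA are unavoidable when the relay rate is minimal, whatever encoders are used. For fixed $q,d,s$ and large $K$, an arbitrarily small constant excess in the relay rate reduces the client rate from $d\lambda$ to $\lambda+O(1)$. We have not determined the trade-off for an excess between $N^{-c}$ and $K^{-o(1)}$, and our results do not cover $d=K$ or collusion.

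\end{document}
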